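# A Short Proof of the Guarantees of Multi-Bit Distortion-Free Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution Interval Shift Coding (DISC) embeds a message in the output of a language model without changing the output distribution. Its original analysis uses normal approximations, an independence assumption and several case distinctions. We prove its guarantees from three one-token integrals and Markov's inequality. The proof allows dependent tokens and recovers the original length estimate to leading order. It also gives an exponential bound on message confusion, and a decoder whose operation count is quadratic in the text length for every message size.

## 1. Introduction

Text produced by large language models (LLMs) is hard to tell from human writing, so its misuse is hard to trace. Watermarking addresses this at generation time. Kirchenbauer et al. (2023) bias the token distribution. Aaronson (2023), Christ et al. (2024) and Kuditipudi et al. (2023) preserve it, and instead correlate the text with a secret key. These watermarks are zero-bit: they carry no message.

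Kordi Boroujeny, Jiang, Zeng and Mark (2024), hereafter KJZM, add a message by rotating the sampling interval of Christ et al. Their main result is that this scheme, DISC, has six properties:

I. *No distortion:* the text has the distribution of the model.

II. *Few false alarms:* unrelated text is flagged with probability at most FPR.

III. *Detection:* watermarked text with enough entropy is missed with probability at most FNR.

IV. *Payload:* any $m$-bit message can be embedded.

V. *Recovery:* the decoded message is rarely wrong.

VI. *Efficiency:* $L$ binary tokens can be decoded in $O(L^2)$ operations, regardless of $m$.

For III, with entropy $\zeta$ per binary token, they estimate the required number of watermarked tokens as

$$
N\approx \frac1{\zeta^2}\left(\sqrt{2\ln\frac{2^mL}{2\,\mathrm{FPR}}}+\sqrt{4.4\ln\frac1{2\,\mathrm{FNR}}}\right)^2. \tag{1}
$$

KJZM do not collect these claims in a numbered theorem, and some are derived only approximately. Theorem 4.2 below states them as inequalities. This requires a standard rule for repeated contexts, an entropy condition on the generated text, and a correction term in (1). Appendix C shows that the claims are false without these provisions. Table 1 compares the two arguments.

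**Table 1.** Arguments for the properties of DISC.

| | KJZM | This paper |
|---|---|---|
| II | Erlang law, geometry of the rejection regions | Erlang law, union bound |
| III | distribution function, variance, Berry–Esseen theorem, assumed independence | one integral (Lemma 3.2) |
| V | four-case moment formulas, simulation | one integral (Lemma 4.3) |
| VI | shape of a plotted mean score | one integral (Lemma 4.4), convolution, convexity |

We know of no other analysis of all six properties for DISC. Jiang et al. (2026) compute its mean scores for $m=1$. Other rigorous multi-bit results, such as that of Zamir (2024), concern different encoders. Two are close to ours:

- CertMark (Batorski et al., 2026) puts the message into the seed. Wrong messages then score like unwatermarked text and a union bound excludes them, but the decoder enumerates all values of each message block. In DISC, the scores of wrong messages are correlated with the true score.
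- PIVOT (Zhang et al., 2026) decodes bitwise and, as we do, bounds missed detection and confusion separately. It uses a minimax score and assumes that every next-token distribution is bounded away from a point mass.

Our arguments for I and II are the standard ones (Christ et al., 2024; Fernandez et al., 2023). Martingale and Chernoff methods have been applied to watermarks by Zhao et al. (2023) and Li et al. (2025). Our contribution is the short route through III, V and VI, especially Lemmas 4.3 and 4.4.

Section 2 defines the encoder. Section 3 treats a known shift, which is the zero-bit problem, and Section 4 proves the multi-bit theorem. Section 5 compares the result with the original estimates, and Section 6 concludes. The integrals are evaluated in Appendices A and B.

## 2. Preliminaries

Write $\langle x\rangle=x-\lfloor x\rfloor$, $W_{[k]}=(w_1,\dots,w_k)$ and $H(p)=-p\ln p-(1-p)\ln(1-p)$. We ignore events of probability zero.

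**Definition 2.1 (Model and contexts).** Tokens are written in binary and the prompt is fixed. A *language model* specifies the probability $p_i$ that $w_i=1$ as an arbitrary function of $W_{[i-1]}$. Fix $L>h\ge1$ and let $W=W_{[L]}$, padding a shorter response with zeros.

The *context* of a position $i>h$ is $S_i=(w_{i-h},\dots,w_{i-1})$. For $h\le k\le L$, let $I_k$ be the set of positions $k<i\le L$ whose context differs from all earlier contexts.

As in the analysis of KJZM, the keyed pseudorandom function is modeled by a random function $F$ with independent uniform values in $[0,1)$. Messages are $M\in\{0,\dots,2^m-1\}$, and their *shifts* are $\delta_M=M\delta$, where $\delta=2^{-m}$. Put
$$y_{k,i}=F(W_{[k]},S_i).$$

**Definition 2.2 (DISC encoder).** Sample from the model up to the first $n\ge h$ at which $-\ln\mathsf P\{W_{[n]}\}$ reaches a fixed threshold, taking $n=L$ if there is none. Call $W_{[n]}$ the *initial chunk*, and call the positions in $I_n$ *keyed*. At a keyed position, set
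$$u_i=\langle y_{n,i}-\delta_M\rangle,\qquad w_i=\mathbf 1[u_i<p_i].$$
At every other position, sample from the model with private randomness.

Skipping repeated contexts is the rule of Hu et al. (2023). Until a context repeats, this encoder is exactly that of KJZM.

Let $\mathcal F_i$ record everything the encoder has drawn or read through step $i$, and write $\mathsf E_i=\mathsf E[\,\cdot\mid\mathcal F_{i-1}]$. Both $p_i$ and the event that $i$ is keyed are determined by $\mathcal F_{i-1}$.

**Proposition 2.3.**

(a) *At a keyed position, $u_i$ is uniform given $\mathcal F_{i-1}$.*

(b) *Given $W$, the $y_{k,i}$ with $k\ne n$ and $i\in I_k$ are independent and uniform. For a text chosen independently of $F$, this holds with no $k$ excluded.*

*Proof.* The inputs $(W_{[k]},S_i)$ with $i\in I_k$ are all distinct. The encoder reads $F$ only at those with $k=n$, once each. Unread values remain independent and uniform, and rotation preserves the uniform law. ∎

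**Lemma 2.4.** *Suppose that $x_i$ is $\mathcal F_i$-measurable and $\mathsf E_i e^{x_i}\le1$ at each keyed position. Then $\mathsf P\{\sum_{i\in I_n}x_i\ge b\}\le e^{-b}$.*

*Proof.* Put $x_i=0$ at the other positions. Successive conditioning gives $\mathsf E\exp\sum_i x_i\le1$. Apply Markov's inequality. ∎

The event that the text has enough entropy is
$$
\mathcal G(N,\zeta)=\Big\{|I_n|\ge N\ \text{ and }\ \sum_{i\in I_n}H(p_i)\ge\zeta|I_n|\Big\}.
$$

## 3. Zero-bit Distortion-free Watermarking

For a candidate chunk length $k$ and shift $t$, define
$$
\sigma_i=2w_i-1,\qquad v_{k,i}(t)=\langle\sigma_i(y_{k,i}-t)\rangle,\qquad C_k(t)=-\sum_{i\in I_k}\ln v_{k,i}(t).
$$
This is the four-case score of KJZM written modulo one. We abbreviate $v_{n,i}$ to $v_i$.

### 3.1. Non-watermarked text

For a text independent of $F$, the $v_{k,i}(t)$ with $i\in I_k$ are independent and uniform. Thus $C_k(t)$ is a sum of $\ell=|I_k|$ independent unit exponentials, with upper tail
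$$Q(\ell,x)=e^{-x}\sum_{j<\ell}x^j/j!.$$
We set $Q(0,\cdot)=1$. The following bound is standard (see Appendix A.1).

**Lemma 3.1.** *For $\ell\ge1$ and $a>0$, we have $Q(\ell,\ell+\sqrt{2a\ell}+a)\le e^{-a}$.*

### 3.2. Watermarked text

At a keyed position, $v_i(\delta_M)$ equals $u_i$ if $u_i<p_i$, and $1-u_i$ otherwise. Hence, for $f\ge0$,
$$
\mathsf E_i f(v_i(\delta_M))=\int_0^{p_i}f(x)\,dx+\int_0^{1-p_i}f(x)\,dx. \tag{2}
$$
This is a form of the observation of Christ et al. that the score of a token is its surprisal plus a unit exponential. Taking $f(x)=x^\tau$ gives our first estimate (see Appendix A.2).

**Lemma 3.2.** *At a keyed position, $z_i=v_i(\delta_M)$ satisfies the following inequality with $\rho=0$:*
$$
(1+\tau)\,\mathsf E_i z_i^\tau\le1-\tau\big(H(p_i)-\rho\big)+0.4\tau^2\qquad(0<\tau\le1). \tag{3}
$$

The parameter $\rho$ will later account for rounding.

**Proposition 3.3.** *Let $a,b>0$, $0<\zeta\le\ln2$ and*
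$$
N\ge\frac{(\sqrt{2a}+\sqrt{3.6\,b})^2}{\zeta^2}+\frac{2a}{\zeta}. \tag{4}
$$
*If $z_i\in(0,1]$ is $\mathcal F_i$-measurable and satisfies (3) at each keyed position, then*
$$
\mathsf P\Big\{\mathcal G(N,\zeta+\rho)\ \text{ and }\ Q\Big(|I_n|,-\sum_{i\in I_n}\ln z_i\Big)>e^{-a}\Big\}\le e^{-b}.
$$

*Proof.* Take $\tau=\sqrt{b/(0.9N)}$, which is less than $1$ by (4). By (3), $1+x\le e^x$ and $\ln(1+\tau)\ge\tau-\tau^2/2$, Lemma 2.4 applies to
$$x_i=\tau\big(\ln z_i+1+H(p_i)-\rho\big)-0.9\tau^2.$$
Write $\ell=|I_n|$. On $\mathcal G(N,\zeta+\rho)$, outside an event of probability at most $e^{-b}$,
$$
-\frac1\ell\sum_{i\in I_n}\ln z_i\ \ge\ 1+\zeta-0.9\tau-\frac b{\tau N}\ =\ 1+\zeta-\sqrt{\frac{3.6b}N}\ \ge\ 1+\sqrt{\frac{2a}N}+\frac aN .
$$
For the last step, put $s=\sqrt{2a}+\sqrt{3.6b}$. The arithmetic–geometric mean inequality and (4) give
$$\frac s{\sqrt N}+\frac aN\le\frac\zeta2+\frac{s^2}{2\zeta N}+\frac aN\le\zeta.$$
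Since $\ell\ge N$, Lemma 3.1 completes the proof. ∎

## 4. Multi-Bit Distortion-free Watermarking

**Definition 4.1 (DISC decoder).** For $h\le k<L$, the $p$-value of the pair $(k,M')$ is $Q(|I_k|,C_k(\delta_{M'}))$. The pair *passes* if its $p$-value is at most
$$\beta=2^{-m}\big(1-(1-\mathrm{FPR})^{1/(L-h)}\big).$$
If some pair passes, the decoder flags the text and returns the message of a pair with the smallest $p$-value.

This is the decision rule of KJZM, with the same threshold. In counting operations, we charge unit cost for evaluating $F$, comparing two contexts, and real arithmetic, including floors, logarithms and exponentials.

**Theorem 4.2.** *Let $\mathrm{FPR},\mathrm{FNR}\in(0,1)$, and let $\zeta=H(\gamma)$ with $0<\gamma\le1/2$. Suppose that $N$ satisfies (4) with*
$$a=\ln\frac{2^mL}{\mathrm{FPR}},\qquad b=\ln\frac1{\mathrm{FNR}},$$
*and put $\mathcal G=\mathcal G(N,\zeta)$. The following hold for every model, every prompt and every $m$-bit message $M$ (property IV).*

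**I.** *The text $W$ has the distribution of the model.*

**II.** *Every fixed text is flagged with probability at most $\mathrm{FPR}$.*

**III.** $\mathsf P\{\mathcal G\text{ and }W\text{ is not flagged}\}\le\mathrm{FNR}$.

**V.** $\mathsf P\{\mathcal G\text{ and }M\text{ is not returned}\}\le\mathrm{FPR}+\mathrm{FNR}+2^m e^{-N\gamma^2\delta^2/3}$.

**VI.** *Algorithm 1 below uses $O(L^2)$ operations, uniformly in $m$. It satisfies II, and it satisfies III and V with $\mathcal G=\mathcal G(N,\zeta+\rho)$, where $\rho=O((\ln L)^2/L)$.*

Part V concerns the whole message, so it also bounds the error in each bit.

### 4.1. Detection and decoding

To separate two messages, we bound the ratio of their values of $v_i$ directly. The expectation below, as a function of $p_i$, first decreases and then increases, so it only needs to be estimated at $p_i=0$ and $p_i=1$ (see Appendix B.1).

**Lemma 4.3.** *At a keyed position, for $M'\ne M$ and $0<\tau\le1/4$,*
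$$
\mathsf E_i\left(\frac{v_i(\delta_M)}{v_i(\delta_{M'})}\right)^{\tau}\le1+3\tau^2-2\tau\delta\min(p_i,1-p_i).
$$

*Proof of I.* By Proposition 2.3(a), $\mathsf P\{w_i=1\mid\mathcal F_{i-1}\}=p_i$ at keyed positions. At the other positions this holds by definition. ∎

*Proof of II.* Each pair passes with probability at most $\beta$. For each $k$, some message therefore passes with probability at most $2^m\beta$. These events are independent for different $k$, so their union has probability at most $1-(1-2^m\beta)^{L-h}=\mathrm{FPR}$. ∎

*Proof of III.* Bernoulli's inequality gives $\beta\ge e^{-a}$. By Lemma 3.2 and Proposition 3.3, the probability that $\mathcal G$ holds and $(n,M)$ does not pass is at most FNR. ∎

*Proof of V.* On $\mathcal G$, the decoder returns $M$ unless one of the following occurs:

1. The pair $(n,M)$ does not pass.
2. A pair with $k\ne n$ passes.
3. $C_n(\delta_{M'})\ge C_n(\delta_M)$ for some $M'\ne M$.

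The first event contributes at most FNR. The second contributes at most FPR, by Proposition 2.3(b) and the proof of II.

For the third, fix $M'\ne M$ and take $\tau=\gamma\delta/3$. By Lemma 4.3, Lemma 2.4 applies to
$$
x_i=\tau\ln\frac{v_i(\delta_M)}{v_i(\delta_{M'})}+2\tau\delta\min(p_i,1-p_i)-3\tau^2.
$$
On $\mathcal G$, the average of $\min(p_i,1-p_i)$ over $I_n$ is at least $\gamma$, because $H$ is symmetric, concave and increasing on $[0,1/2]$. If also $C_n(\delta_{M'})\ge C_n(\delta_M)$, then
$$\sum_{i\in I_n}x_i\ge|I_n|(2\tau\delta\gamma-3\tau^2)\ge N\gamma^2\delta^2/3.$$
This has probability at most $e^{-N\gamma^2\delta^2/3}$. Sum over $M'$. ∎

### 4.2. Efficient decoding

We find the chunk length using rounded scores, and then maximize the exact score for that length alone. Fernandez et al. (2023) already use cyclic shifts to score many messages together. We need only the classical fact that a cyclic convolution of length $K$, a power of two, takes $O(K\log K)$ operations (Cooley and Tukey, 1965).

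Let $K$ be the least power of two with $K\ge L/\ln L$, and put $\rho=(4+12\ln K)/K$. Divide $[0,1)$ into *cells* $[c/K,(c+1)/K)$. Define $g$ on the integers modulo $K$ by $g(0)=1$ and $g(j)=(j+1)/K$ for $0<j<K$. Set
$$
\tilde v_{k,i}(c)=g\big(\sigma_i(\lfloor Ky_{k,i}\rfloor-c)\big),\qquad \tilde C_k(c)=-\sum_{i\in I_k}\ln\tilde v_{k,i}(c).
$$
Rounding never raises a score, and its effect on (3) is a loss of $\rho$ in entropy (see Appendix B.2).

**Lemma 4.4.** *If $t$ lies in cell $c$, then $\tilde C_k(c)\le C_k(t)$. At keyed positions, $z_i=\tilde v_{n,i}(\lfloor K\delta_M\rfloor)$ satisfies (3).*

> **Algorithm 1 (Fast DISC decoder).**
>
> 1. For each $h\le k<L$, compute the maximum $T_k$ of $\tilde C_k(c)$ over the cells that contain the shift of some message.
> 2. Take the first $k$ with $Q(|I_k|,T_k)\le\beta$. If there is none, do not flag the text.
> 3. Otherwise flag it. Return the $M'$ that maximizes $C_k(\delta_{M'})$ among the candidates $\lfloor2^my_{k,i}\rfloor$ and $\lceil2^my_{k,i}\rceil$ modulo $2^m$, for $i\in I_k$.

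*Proof of VI.* Step 3 finds a maximizer over all messages. Indeed, the points $y_{k,i}$ cut the circle into open arcs. On each arc every $v_{k,i}(t)$ is positive and affine, so $C_k$ is convex. Its maximum over the shifts in an arc is attained at the first or the last, and both are candidates.

Finding the sets $I_k$ takes $O(L^2)$ operations. For each $k$, form the two histograms of $\lfloor Ky_{k,i}\rfloor$, one for each value of $\sigma_i$. The vector $\tilde C_k$ is the sum of their cyclic convolutions with $-\ln g$ and its reflection. Steps 1 and 2 thus cost $O(L+K\log K)=O(L)$ for each $k$. Step 3 runs once and evaluates at most $2L$ scores. The total is $O(L^2)$.

By Lemma 4.4, a length $k$ is selected only if some pair $(k,M')$ passes. This gives II. By Lemma 4.4 and Proposition 3.3, the probability that $\mathcal G(N,\zeta+\rho)$ holds and $n$ fails the test in Step 2 is at most FNR. This gives III. Outside that failure and events 2 and 3 in the proof of V, the algorithm selects $n$ and returns $M$. Since $\mathcal G(N,\zeta+\rho)\subseteq\mathcal G(N,\zeta)$, this gives V. ∎

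## 5. Comparison with the Original Estimates

**Length.** For fixed FNR, the ratio of (4) to (1) tends to one as $\zeta\to0$ and $L\to\infty$. Table 2 shows that the two are also close at finite lengths. Rounding does not change the leading order: $N\le L$ forces $\zeta\ge\sqrt{2\ln L/L}$, so $\rho/\zeta\to0$.

**Table 2.** Required binary tokens, to the nearest integer, for $m=10$, $L=10^5$ and $\mathrm{FPR}=\mathrm{FNR}=10^{-6}$.

| $\zeta$ | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|
| Approximation (1) | 96,649 | 24,162 | 6,041 | 966 |
| Sufficient length (4) | 92,311 | 23,400 | 6,011 | 1,039 |

**Entropy.** KJZM fix the initial chunk, treat all $L-n$ later scores as independent, and take $\zeta$ to be the average of $\mathsf EH(p_i)$. Our proof covers that setting too. Take expectations in (3), which is affine in $H(p_i)$, and use independence in place of conditioning in Lemma 2.4. Part III follows for their $\zeta$, with $N=L-n$ and without the event $\mathcal G$.

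**Repeated contexts.** With the same $F$ and the same initial chunk, our encoder agrees with the original until a context repeats. On texts without a repeat, Definition 4.1 agrees with the original decoder. For the unmodified scheme, II therefore holds for every such text, and III and V hold after intersecting $\mathcal G$ with the event that no context repeats. Part I holds up to a total variation error no larger than the probability of a repeat.

**Decoding.** KJZM give no bound for V. Ours is conservative and does not reproduce their simulated error rates on short texts, although exponential dependence on $m$ is unavoidable (Appendix C). For VI they outline a coarse-to-fine search. We obtain the claimed complexity through Algorithm 1 and make no claim about that search.

## 6. Conclusion

Written modulo one, DISC uses a single fresh uniform variable at each keyed position. Three integrals over that variable control detection, message confusion and rounding. Markov's inequality turns them into guarantees for the whole text, with no limit theorem and no independence assumption on the tokens. We leave open the sharp exponent for message confusion.

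## A. Zero-bit Distortion-free Watermarking

### A.1. Proof of Lemma 3.1

Let $X$ be a sum of $\ell$ independent unit exponentials. For $x>0$, Markov's inequality applied to $e^{xX/(1+x)}$ gives
$$Q(\ell,\ell(1+x))\le\big((1+x)e^{-x}\big)^\ell.$$
Take $x=r+r^2/2$ with $r=\sqrt{2a/\ell}$, and use $1+x\le e^r$. ∎

### A.2. Proof of Lemma 3.2

Write $p=p_i$ and $q=1-p$. By (2) and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$
(1+\tau)\,\mathsf E_i z_i^\tau=p^{1+\tau}+q^{1+\tau}\le1-\tau H(p)+\frac{\tau^2}2\big(p\ln^2p+q\ln^2q\big).
$$
The function $x\ln^2x$ is at most $4e^{-2}<0.55$ on $[0,1]$, and at most $\frac12\ln^22<0.25$ on $[1/2,1]$. One of $p,q$ is at least $1/2$, so the last bracket is below $0.8$. ∎

## B. Multi-Bit Distortion-free Watermarking

### B.1. Proof of Lemma 4.3

Put $\Delta=\langle\delta_{M'}-\delta_M\rangle\in[\delta,1-\delta]$ and $u'=\langle u-\Delta\rangle$. The expectation equals $\Psi(p_i)$, where
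$$
\Psi(p)=\int_0^p\Big(\frac u{u'}\Big)^\tau du+\int_p^1\Big(\frac{1-u}{1-u'}\Big)^\tau du.
$$
For $u<\Delta$ we have $u'-u=1-\Delta\ge\delta$. Since $\ln$ has slope at least one on $(0,1]$, the first integrand is then at most $e^{-\tau\delta}$ and the second is at least $e^{\tau\delta}$. For $u>\Delta$ we have $u-u'=\Delta\ge\delta$, and the two bounds are exchanged.

Thus $\Psi'\le-2\tau\delta$ on $(0,\Delta)$ and $\Psi'\ge2\tau\delta$ on $(\Delta,1)$. As $\Psi$ is continuous,
$$\Psi(p)\le\max\{\Psi(0),\Psi(1)\}-2\tau\delta\min(p,1-p).$$
Each of $u$, $u'$, $1-u$ and $1-u'$ is uniform. By the Cauchy–Schwarz inequality, both $\Psi(0)$ and $\Psi(1)$ are at most
$$
\Big(\int_0^1x^{2\tau}dx\int_0^1x^{-2\tau}dx\Big)^{1/2}=(1-4\tau^2)^{-1/2}\le1+3\tau^2,
$$
where the last step uses $\tau\le1/4$. ∎

### B.2. Proof of Lemma 4.4

Let $t$ lie in cell $c$. Write $v=v_{k,i}(t)$ and $\tilde v=\tilde v_{k,i}(c)=g(j)$, with $0\le j<K$. Modulo one, $v$ differs from $j/K$ by less than $1/K$. If $j\ne0$, this gives $(j-1)/K<v<(j+1)/K$. If $j=0$, it gives $v<1/K$ or $v>1-1/K$. In both cases,
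$$v\le\tilde v\le1,\qquad\text{and}\qquad \tilde v\le v+2/K\ \text{ whenever }v\ge1/K.$$
The first assertion of the lemma follows.

Now take $k=n$ and $t=\delta_M$. By (2), the conditional density of $v$ is at most $2$, so
$$
\mathsf E_i\ln\frac{\tilde v}v\le2\int_0^{1/K}\ln\frac1x\,dx+2\int_{1/K}^1\frac2{Kx}\,dx=\frac{2+6\ln K}K=\frac\rho2.
$$
Since $v\le\tilde v\le1$, we have $\tilde v^\tau-v^\tau\le\tau\ln(\tilde v/v)$. For $\tau\le1$, replacing $v$ by $\tilde v$ therefore raises the left side of (3) by at most $\tau\rho$. Apply Lemma 3.2. ∎

## C. Necessity of the Hypotheses

These examples are not used in the proof of Theorem 4.2.

**Repeated contexts.** Let the model toss fair coins. If repeated contexts are not skipped, two positions after the initial chunk that share a context always carry the same bit. The model has no such constraint, so I fails. This is a key collision in the sense of Wu et al. (2024).

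**Mean entropy.** After an initial chunk of fair coins, let one fair bit decide whether the remaining bits are fair coins or all zero. The mean entropy per token tends to $\frac12\ln2$. On the zero branch, however, at most $h+2$ positions are keyed, and their scores stay fixed while $\beta\to0$ as $L\to\infty$. The miss probability is therefore at least $(1-\mathrm{FPR})/2-o(1)$. Without independence, mean entropy does not imply III.

**A correction to (1).** Take fair coins, $m=1$, a fixed $\mathrm{FNR}<1/2$, and $h=\lceil3\log_2L\rceil$. Then $\zeta=\ln2$, $n=o(L)$, and a context repeats with probability at most $L^22^{-h}\to0$. Choose FPR so that (1) equals $L-n$. Then $\mathrm{FPR}\to0$ and $-L^{-1}\ln\beta\to\zeta^2/2$.

By the law of large numbers, $C_n(\delta_M)/L\to1+\zeta$ in probability. Keep only the last term in the sum defining $Q$ and apply Stirling's formula. The $p$-value of the true pair is then at least
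$$\exp\{-L(\zeta-\ln(1+\zeta)+o(1))\}.$$
This exceeds $\beta$ for large $L$, since $\zeta-\ln(1+\zeta)<\zeta^2/2$. The other message has a smaller score, and wrong chunk lengths pass with probability at most FPR. The miss probability thus tends to one, so (1) is not itself a sufficient length.

**Dependence on $m$.** Run the encoders for two adjacent messages with the same $F$ and the same private randomness. While the texts agree, their next bits differ with probability at most $2\delta$. The texts thus coincide with probability at least $1-2L\delta$. Every decoder then fails on one of the two messages with probability at least $1/2-L2^{-m}$, so reliable recovery requires $L=\Omega(2^m)$.
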